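# A Short Proof of the Phase Transition for High-Dimensional Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian classes in $\mathbb R^p$ differ by rare and weak signals, both in their means and in their precision matrices. Wang, Wu and Yao found the boundary at which classification becomes possible, and gave two quadratic rules, QDAw and QDAfs, that attain it. We give a short, self-contained proof of their lower and upper bounds. The lower bound comes from one chi-square identity. The upper bounds come from one application of Chebyshev's inequality, with no normal approximation and no support recovery. We also correct a sign in QDAw and determine which threshold constants are valid in QDAfs.

**Keywords:** high-dimensional classification, quadratic discriminant analysis, phase transition, rare and weak signals.

## 1. Introduction

Suppose that $n$ labeled observations $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$ are available, with $n\ll p$, and that the label $Y$ of a further observation $X$ is to be predicted. For Gaussian classes with a common covariance matrix, the limits of this problem were found by Ingster, Pouet and Tsybakov [6], Jin [7], and Fan, Jin and Yao [3]. When the covariance matrices differ, their difference also carries information, and a quadratic rule is needed to use it. Aoshima and Yata [1] proved consistency of such rules for non-sparse signals. The phase transition for rare and weak signals is the main result of Wang, Wu and Yao [9, Theorems 1.1 and 1.2].

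The proof in [9] is the only one we know. It has three substantial ingredients:

- A Berry–Esseen approximation of the score. This needs third-moment bounds for the eigenvalues of a sparse random matrix, and for the coordinates of the mean in its eigenbasis.
- Exact recovery of the useful features, followed by a blockwise comparison with the ideal score.
- External results on spectral norms, and a lower bound quoted from [8].

We use none of these. The error tends to zero as soon as the score has the right sign, so its limiting distribution is irrelevant. Also, the linear coefficient $b$ of the score matters only through $\|b\|$ and its inner product with the mean. Both can be bounded without knowing which features were selected.

The tools themselves are standard. Mean and variance bounds give consistency in [6, Sections 2–3] for linear rules, and in [1, Theorem 2.1] for quadratic rules without selection. The latter would need a total signal much larger than $\sqrt{p/n}$ here. Our lower bound removes correlation by Le Cam's comparison of experiments, as in [8, Theorem 1.5]. It then conditions on the training sample, as in [6, 7]; its weak-signal case parallels [6, Theorem 3.2]. Our thresholding bound is in the spirit of Donoho and Johnstone [2].

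### 1.1. Two quadratic classifiers

The labels are independent and uniform on $\{0,1\}$. Class 0 has law $N(-\mu,I)$ and class 1 has law $N(\mu,\Omega^{-1})$. The matrix $\Omega$ is known and $\mu$ is unknown. Put
$$A=\Omega-I,\qquad F=\|A\|_F .$$
Let $n_k$ and $\hat\mu_k$ be the size and the mean of the training sample from class $k$. Both classifiers predict $\hat Y=1\{Q>0\}$, where
$$Q=-X^\top AX+2b^\top X+\ln|\Omega|+r. \tag{1.1}$$

- **QDAw**, with a weight $a>0$, takes
$$b=a(2I+A)\mathbf 1,\qquad r=\hat\mu_0^\top A\hat\mu_0-\mathrm{Tr}(A)/n_0 .$$
- **QDAfs**, with a threshold $t>0$, forms $d=\Omega\hat\mu_1-\hat\mu_0$ and $S=\{j:|d_j|\ge t\}$, and takes
$$b=d_S,\qquad r=-\hat\mu_{0,S}^\top A\hat\mu_{0,S}+\frac1{n_0}\sum_{j\in S}A_{jj}.$$

Here $\mathbf 1$ is the vector of ones, and a subscript $S$ sets the coordinates outside $S$ to zero.

### 1.2. The asymptotic rare and weak model

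The ARW model of [9] fixes $\delta,\zeta,\theta,\alpha,\gamma\in(0,1)$ and $\beta\in(0,2)$ with $\beta>1-2\alpha$, and sets
$$n=p^\delta,\quad \epsilon=p^{-\zeta},\quad \tau=p^{-\theta},\quad \eta=p^{-\alpha},\quad \nu=p^{-\beta},\quad \xi=p^{-\gamma}.$$
The following variables are drawn independently.

- Each coordinate $\mu_j$ equals $\tau$ with probability $\epsilon$, and $0$ otherwise.
- Each diagonal entry $A_{jj}$ has magnitude $\xi$.
- For $i<j$, the entry $A_{ij}=A_{ji}$ is symmetrically distributed. It has magnitude $\eta$ with probability $\nu$, and is $0$ otherwise.

The magnitudes $\xi$ and $\eta$ need only be correct up to fixed constant factors. The misclassification rate is $MR=P(\hat Y\ne Y)$, averaged over the parameters and the data.

### 1.3. Phase transitions

The boundary of [9] can be written as
$$\rho_\delta(\zeta)=\max\Big\{\frac12-\zeta,\ \min\Big\{\frac\delta2,\frac{1-\zeta}2\Big\}\Big\}. \tag{1.2}$$
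Conditions on $F$ are understood in probability.

**Theorem 1.1 (Lower bound).** *In the ARW model, suppose $F\to0$ and $\theta>\rho_\delta(\zeta)$. Then $MR(L)\to1/2$ for every classifier $L$, even one that knows $\Omega$.*

**Theorem 1.2 (Upper bound).** *In the ARW model, put $t_0=\sqrt{8\ln(p/n)/n}$.*

*(i) Let $\theta\ge\delta/2$ and $a\ge p^{-1/2}$. Then $MR(\mathrm{QDAw})\to0$ if*

- *(a) $F^2\gg a\sqrt p$, or*
- *(b) $\theta<\rho_\delta(\zeta)$.*

*(ii) Let $\theta<\delta/2$ and $t_0\le t=o(\tau)$. Then $MR(\mathrm{QDAfs})\to0$ if*

- *(a) $F\to\infty$, or*
- *(b) $\theta<\rho_\delta(\zeta)$.*

These statements cover all the parameter regions in Theorems 1.1 and 1.2 of [9]. Three details of the algorithms need comment. The failures mentioned below are proved in the Appendix.

**Remark 1.** Table 3 and the proof in [9] use $a=p^{(c-1)/2}$ with $0<c<1$. Condition (i)(a) then reads $F^2\gg p^{c/2}$, which is weaker than the assumption $F^2\gg p^c$ made there. The value $a=p^c$ in the statement of [9, Theorem 1.2] is a misprint, and that statement fails for it.

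**Remark 2.** Table 3 of [9] adds $\mathrm{Tr}(A)/n_0$ instead of subtracting it. This doubles a bias, and the theorem then fails. Our sign is the one in Lemma 4.2 of [9], on which the original proof relies.

**Remark 3.** QDAfs is exactly Table 4 of [9], where $t$ is an input. Among thresholds $t=\sqrt{K\ln p/n}$, the conclusion of (ii) holds throughout its region if and only if $K\ge8(1-\delta)$. Thus $K=8$ always works. The values $K=2$ and $K=4$ that appear in the original proof are covered whenever the theorem is true for them.

### 1.4. Content and notation

Sections 2 and 3 prove the two theorems. Section 4 discusses estimated precision matrices.

Limits are taken as $p\to\infty$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathrm{TV}$ for total variation distance. For symmetric $B$ and $W\sim N(0,\Sigma)$, we use the formulas
$$E[W^\top BW]=\mathrm{Tr}(B\Sigma),\qquad \mathrm{Var}(W^\top BW)=2\,\mathrm{Tr}\big((B\Sigma)^2\big). \tag{1.3}$$

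## 2. Proof of the lower bound

Condition on the training labels and on $\Omega$. We may assume $F\le1/2$.

**Making the coordinates independent.** Given $\mu$, the vector $(2Y_i-1)X_i$ is Gaussian with mean $\mu$ and covariance at least $I/2$. We can therefore generate it from $Z_i\sim N(\mu,I/2)$ by adding independent noise whose law does not involve $\mu$. So every classifier is a randomized function of $X$ and $Z=(Z_1,\dots,Z_n)$.

For $s\in\{-1,0,1\}$, let $P_s$ be the law of $(Z,X)$ when $X=s\mu+W$, with $W\sim N(0,I)$ independent of $(\mu,Z)$. Class 0 gives $P_{-1}$. Class 1 gives $P_1$ with the law of $W$ changed to $N(0,\Omega^{-1})$. Since $\lambda-\ln(1+\lambda)\le\lambda^2$ for $|\lambda|\le 1/2$,
$$\mathrm{KL}\big(N(0,I)\,\|\,N(0,\Omega^{-1})\big)=\tfrac12(\mathrm{Tr}A-\ln|\Omega|)\le F^2/2 .$$
By Pinsker's inequality, this change costs at most $F/2$ in total variation. Hence the conditional error rate satisfies
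$$|2MR(L)-1|\le \mathrm{TV}(P_{-1},P_0)+\mathrm{TV}(P_1,P_0)+F/2. \tag{2.1}$$

**The chi-square identity.** Let $\pi_j=P(\mu_j=\tau\mid Z)$. It depends only on the $j$th coordinates of the $Z_i$, so the $\pi_j$ are i.i.d. The $\mu_j$ are independent given $Z$. Thus, for $s=\pm1$,
$$\frac{dP_s}{dP_0}=\prod_{j=1}^p\Big[1+\pi_j\big(e^{s\tau X(j)-\tau^2/2}-1\big)\Big],$$
where $X(j)$ is the $j$th coordinate of $X$. Under $P_0$, the vector $X$ is standard normal and independent of $Z$. Squaring and integrating gives
$$1+\chi^2(P_s\|P_0)=\big[1+(e^{\tau^2}-1)E\pi_j^2\big]^p. \tag{2.2}$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it remains to show that $p\tau^2E\pi_j^2\to0$. By (1.2), one of the following cases holds.

- **Case 1: $\theta>(1-\zeta)/2$.** Here $E\pi_j^2\le E\pi_j=\epsilon$, and $p\tau^2\epsilon\to0$.
- **Case 2: $\theta>\delta/2$ and $\theta>1/2-\zeta$.** Let $f_x$ be the density of $n$ independent $N(x,1/2)$ variables. By Bayes' formula,
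$$E\pi_j^2=\int\frac{\epsilon^2f_\tau^2}{(1-\epsilon)f_0+\epsilon f_\tau}\le\frac{\epsilon^2}{1-\epsilon}\int\frac{f_\tau^2}{f_0}=\frac{\epsilon^2e^{2n\tau^2}}{1-\epsilon}.$$
Here $n\tau^2\to0$ and $p\tau^2\epsilon^2\to0$.

This proves Theorem 1.1. ∎

## 3. Proof of the upper bound

### 3.1. Preparations

**Lemma 3.1.** *On events of probability $1-o(1)$, determined by $\Omega$ and the training labels,*
$$\|A\|=o(1),\qquad F^2\asymp p^{1-2\gamma}+p^{2-2\alpha-\beta},\qquad n_0,n_1=(1+o(1))\,n/2 . \tag{3.1}$$

*Proof.* The class sizes and the number of nonzero entries above the diagonal are binomial with diverging means. Chebyshev's inequality gives the last two claims.

For the first, the diagonal of $A$ has norm $O(\xi)$. We bound the off-diagonal part $V$ by the classical trace method (see [4]), with a fixed exponent $2m$. Expand $E\,\mathrm{Tr}\,V^{2m}$ over closed walks. A walk contributes only if it uses each edge an even number of times. It then has $\ell\le m$ distinct edges and at most $\ell+1$ vertices. There are $O(p^{\ell+1})$ such walks, each contributing $O(\eta^{2m}\nu^\ell)$. Therefore
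$$E\|V\|^{2m}\le E\,\mathrm{Tr}\,V^{2m}=O\big(p\,\eta^{2m}\max\{1,p\nu\}^m\big)=O\big(p^{1-m\min\{2\alpha,\,2\alpha+\beta-1\}}\big).$$
This tends to zero for a large enough fixed $m$. ∎

From now on we condition on $\Omega$ and the training labels, and treat them as deterministic sequences satisfying (3.1). We also fix the test label $Y$ and put $s=2Y-1$. We must show that $P(sQ>0)\to1$.

**Lemma 3.2.** *For any $b$ and $r$ computed from the training sample, the score (1.1) satisfies*
$$sQ=\big(\tfrac12+o(1)\big)F^2+2b^\top\mu+O_P(R),$$
*where*
$$R=F+\|b\|+\|A\mu\|+|r-\mu^\top A\mu| .$$

*Proof.* Write $X=s\mu+W$, where $W$ is independent of $\mu$ and the training sample. Then
$$Q=\big(\ln|\Omega|-W^\top AW\big)+2s\,b^\top\mu+2(b-sA\mu)^\top W+(r-\mu^\top A\mu). \tag{3.2}$$
Let $\lambda_j$ be the eigenvalues of $A$. By (1.3), the first term has variance $O(F^2)$, and its mean is
$$\sum_j\big[\ln(1+\lambda_j)-\lambda_j\big]\ \text{ if }Y=0,\qquad \sum_j\Big[\ln(1+\lambda_j)-\frac{\lambda_j}{1+\lambda_j}\Big]\ \text{ if }Y=1.$$
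As $\max_j|\lambda_j|\to0$, this mean is $(s/2+o(1))F^2$. Given $\mu$ and $b$, the third term is centered with variance $O(\|b-sA\mu\|^2)$. Apply Chebyshev's inequality to these two terms. ∎

For each classifier we shall choose a deterministic $M>0$, put $D=F^2/2+4M$, and check that
$$b^\top\mu=2M+o_P(D),\qquad R=o_P(D). \tag{3.3}$$
Lemma 3.2 then gives $sQ/D\to1$ in probability, which proves the theorem.

In both cases we write $\hat\mu_0=-\mu+v$, where $v\sim N(0,I/n_0)$ is independent of $\mu$.

### 3.2. Performance of QDAw

Take $M=ap\epsilon\tau$. Since $\theta\ge\delta/2$, condition (b) forces $\theta<1/2-\zeta$, that is, $M\gg a\sqrt p$. So either (a) or (b) gives $D\gg a\sqrt p\ge1$. It follows that $F=o(D)$ and $\|b\|\le3a\sqrt p=o(D)$.

The vector $\mu$ has mean $\epsilon\tau\mathbf 1$ and covariance at most $I$. Hence
$$b^\top\mu=\epsilon\tau\,b^\top\mathbf 1+O_P(\|b\|)=(2+o(1))M+o_P(D),$$
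and, using $a\sqrt p\ge1$,
$$\|A\mu\|\le\epsilon\tau\|A\mathbf 1\|+O_P(F)\le\|A\|M+O_P(F)=o_P(D).$$
Finally, by (1.3),
$$r-\mu^\top A\mu=\big(v^\top Av-\mathrm{Tr}(A)/n_0\big)-2v^\top A\mu=O_P(F+\|A\mu\|)=o_P(D).$$
This verifies (3.3) and proves Theorem 1.2(i). ∎

### 3.3. Performance of QDAfs

Take $M=p\epsilon\tau^2$. Since $p\epsilon\to\infty$, we have $\|\mu\|^2=(1+o_P(1))M$. Under (a), $F^2$ grows like a positive power of $p$, by (3.1). Under (b), so does $M$, because $\rho_\delta(\zeta)\le(1-\zeta)/2$.

We can thus fix $h\in(0,1/2)$ with $D\ge p^{2h}$ for large $p$. In particular, $F+\|A\mu\|=O_P(\sqrt D)=o_P(D)$. Write
$$d=u+z,\qquad u=(2I+A)\mu,\qquad z\sim N(0,\ I/n_0+\Omega/n_1).$$
The noise $z$ is independent of $\mu$, and $\mathrm{Var}(z_j)=(4+o(1))/n$ uniformly in $j$.

**The inner product.** Thresholding moves each coordinate by at most $t$. So
$$|(b-d)^\top\mu|\le t\sum_j\mu_j=(t/\tau)\|\mu\|^2=o(\|\mu\|^2),$$
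and therefore
$$b^\top\mu=(2+o(1))\|\mu\|^2+O_P(\|\mu\|). \tag{3.4}$$
The right side is $2M+o_P(D)$.

**The norm.** If $j\in S$, then either $|u_j|\ge h|d_j|$ or $|z_j|\ge(1-h)|d_j|\ge(1-h)t_0$. Consequently
$$\|b\|^2\le h^{-2}\|u\|^2+4\sum_j z_j^2\,1\{|z_j|\ge(1-h)t_0\}.$$
A standard normal $g$ satisfies $E[g^2\,1\{|g|\ge x\}]\le(1+x)e^{-x^2/2}$ for $x\ge0$. By the choice of $t_0$, the last sum has expectation at most
$$(p/n)^{1-(1-h)^2+o(1)}\le p^{2h}\le D .$$
Hence $\|b\|^2=O_P(D)$, and $\|b\|=o_P(D)$.

**The intercept.** Every selected coordinate of $b$ has magnitude at least $t$, so $t^2|S|\le\|b\|^2$. Also $1/n_0\le t^2$ for large $p$, and a union bound gives $\max_j|v_j|=O_P(\sqrt{\ln p/n})=O_P(t)$. Thus $|S|/n_0\le\|b\|^2$ and $\|\hat\mu_{0,S}\|\le\|\mu\|+O_P(\|b\|)$. We obtain
$$|r-\mu^\top A\mu|\le\|A\|\Big(\|\hat\mu_{0,S}\|^2+\frac{|S|}{n_0}+\|\mu\|^2\Big)=\|A\|\,O_P\big(\|\mu\|^2+\|b\|^2\big). \tag{3.5}$$
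This is $o_P(D)$ because $\|A\|\to0$. So (3.3) holds, and Theorem 1.2(ii) is proved. ∎

## 4. Discussion

The proof of the main result is complete. The same argument also allows estimated precision matrices, at the cost of one more error term.

Let class $k$ have precision matrix $\Omega_k$, with $(\Omega_0,\Omega_1)$ independent of $\mu$, and put $F=\|\Omega_1-\Omega_0\|_F$. Let $\hat\Omega_k$ be symmetric estimates computed from the labels and the residuals $X_i-\hat\mu_{Y_i}$. In Section 1.1, replace $A$ by $\hat A=\hat\Omega_1-\hat\Omega_0$, replace $\ln|\Omega|$ by $\ln|\hat\Omega_1|-\ln|\hat\Omega_0|$, and take $d=\hat\Omega_1\hat\mu_1-\hat\Omega_0\hat\mu_0$.

**Proposition 4.1.** *Suppose that, for $k=0,1$,*
$$\|\Omega_k-I\|+\|\hat\Omega_k-I\|=o_P(1),\qquad \|\hat\Omega_k-\Omega_k\|_F=o_P(1+F).$$
*Then Theorem 1.2(ii) holds for the plug-in rule, with (a) read as $F\ge p^c$ for some $c>0$. If $\hat\Omega_0=\Omega_0=I$, then Theorem 1.2(i) holds as well.*

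*Proof.* Gaussian residuals are independent of the sample means and do not involve $\mu$, so we may condition on them too. Put $\hat F=\|\hat A\|_F=F+o(1+F)$.

Repeat the proof of Lemma 3.2 with the eigenvalues of $\hat\Omega_0^{-1/2}\hat A\hat\Omega_0^{-1/2}$. If $W$ had covariance $\hat\Omega_Y^{-1}$, the first term of (3.2) would have mean $(s/2+o(1))\hat F^2$. By Cauchy–Schwarz, its true mean differs from this by
$$\big|\mathrm{Tr}\big(\hat A(\Omega_Y^{-1}-\hat\Omega_Y^{-1})\big)\big|\le2\hat F\,\|\hat\Omega_Y-\Omega_Y\|_F=o(\hat F+\hat F^2).$$
Its variance is $O(\hat F^2)$. So Lemma 3.2 holds with $\hat A$ and $\hat F$.

Section 3.3 now applies with $u=(\hat\Omega_0+\hat\Omega_1)\mu$, since the covariance of $z$ still has all eigenvalues $(4+o(1))/n$. Section 3.2 applies when $\hat\Omega_0=\Omega_0=I$. ∎

Theorems 2.3 and 2.4 of [9] concern one particular estimator, Partial Correlation Screening, and import its accuracy from [5]. We do not reprove that estimation theory. Proposition 4.1 gives conditions on any estimator under which the classification step succeeds.

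## Appendix. Why the conventions of Section 1.3 are needed

These examples justify Remarks 1–3. They are not used in the proofs above.

**The sign and the weight in QDAw.** Take $A_{jj}=\xi$ for all $j$, and
$$\gamma=\tfrac25,\qquad \delta=c=\tfrac1{10},\qquad \alpha=\theta=\zeta=\tfrac34,\qquad \beta=\tfrac32 .$$
Then $\theta\ge\delta/2$ and $F^2\asymp p^{1/5}\gg p^c$. For $a=p^{(c-1)/2}$, Section 3.2 gives $Q=O_P(p^{1/5})$. Reversing the sign of the trace term adds $2\,\mathrm{Tr}(A)/n_0\sim4p^{1/2}$. Both classes are then labeled 1 with probability tending to one, so $MR\to1/2$.

For $a=p^c$, the centered Gaussian term $2b^\top W$ in (3.2) has standard deviation of order $p^{3/5}$. The other terms are $O_P(p^{1/2})$ with either sign. Again $MR\to1/2$.

**The threshold in QDAfs.** Let $t^2=K\ln p/n$ with $0<K<8(1-\delta)$. Put
$$\kappa=(1-\delta-K/8)/3,\qquad \theta=\delta/4,\qquad \zeta=1-2\theta-\kappa .$$
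Then (ii)(b) holds, and $\|\mu\|^2=(1+o_P(1))p^\kappa$. Choose $\alpha,\gamma$ near 1 and $\beta$ near 2, so that $F^2=o(n/p)$.

We can write $d=d'+\sigma g$, where $g\sim N(0,I)$ is independent of $d'$ and $\sigma^2=(4+o(1))/n$. Given $d'$, the coordinates are selected independently, each with probability at least $P(\sigma g_1\ge t)=p^{-K/8+o(1)}$. So, with probability tending to one,
$$\|b\|^2\ge t^2|S|\ge p^{3\kappa+o(1)} .$$
Hence $\|\mu\|^2=o_P(\|b\|)$. Also $\|b\|^2\le\|d\|^2=O_P(p/n)$, which gives $\|A\|\,\|b\|=o_P(1)$.

The bounds (3.4) and (3.5) hold for every $K>0$. Inserting them in (3.2) yields $Q=2b^\top W+o_P(\|b\|)$. So $Q/(2\|b\|)$ converges in law to $N(0,1)$ in both classes, and $MR\to1/2$.
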